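# The Curvature Step with Momentum Accelerates to $\kappa^{2/3}$ and No Further, Unless It Overshoots Fourfold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far heavy-ball momentum can speed up the curvature step of Madhavan and Makwana on noiseless problems with condition number $\kappa$. The method has a momentum $\beta$ and a step multiplier $\eta$. For a fixed multiplier, no momentum improves the worst-case rate beyond $1-O(1/\kappa)$, and momentum close to one can cause divergence. When both parameters are tuned, with $\eta\le1$, the best rate is $1-\Theta(\kappa^{-2/3})$. The lower bound uses two states, and the matching upper bound holds in every dimension. The exponent is the same under every cap on $\eta$ below $4$. This threshold is sharp: a multiplier tending to $4$ attains Polyak's optimal rate exactly.

## 1 INTRODUCTION

Adaptive step sizes and momentum are two standard remedies for ill-conditioning, and they are often used together. On a least-squares problem, tuned gradient descent needs order $\kappa$ iterations per digit of accuracy. Tuned heavy-ball momentum needs order $\sqrt\kappa$ (Polyak, 1964). One would like an adaptive step to preserve this gain.

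Madhavan and Makwana (2021) combine the two in their scale-invariant Monte Carlo algorithm. Their step length is a multiple $\eta_k\le1$ of an estimated radius of curvature of the iterate path. From simulations, they report exponential convergence without noise, a weaker dependence on the condition number (their Remark 2), and noiseless convergence for every $\beta\in[0,1)$ (their Appendix E). They prove no rate for the curvature step. We find the best worst-case rate that their update can have with constant parameters.

**Illustrative example for issues with momentum:** The following heuristic explains the exponent. Take Hessian $\operatorname{diag}(1/\kappa,1)$ and gradient $(y,z)$, and put $\delta=1-\beta$. While $|y|/\kappa\ll|z|\ll|y|$, the curvature step pushes $z$ towards zero with a force of about $\eta|y|$, whatever the size of $z$. An oscillation of half-period $N$ therefore has amplitude about $\eta|y|N^2$, and it holds the step size near $N^{-2}$.

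In discrete time the force can switch sign slightly late, which overcomes friction for $N$ up to order $\delta^{-1/2}$. The step size is then about $\delta$, and this cancels the factor $1/\delta$ gained from momentum. The oscillation disappears only if its smallest values, about $\eta|y|N$, fall below $|y|/\kappa$. That requires $\eta\lesssim\sqrt\delta/\kappa$. Even one feature limits the speed to order $\min(\delta,\eta/\delta)$, which is now at most of order $\kappa^{-2/3}$.

### 1.1 Additional Related Work

On a quadratic, the curvature step coincides with the step size of Dai and Yang (2006), which is the closest earlier analysis. For $\eta=1$ and $\beta=0$, they show that it generically tends to $2/(\lambda_{\min}+\lambda_{\max})$. Huang et al. (2020) interleave it with short steps. We know of no earlier sharp rate for this step with momentum.

Lessard et al. (2016) found a cycle of the fixed-step heavy-ball method. Goujaud et al. (2023) ruled out its acceleration on smooth strongly convex functions, and Fotopoulos et al. (2026) treat dimension one. From Goujaud et al. we take the plan of showing that each tuning is either slow or non-convergent. Those counterexamples need non-quadratic objectives. Ours are quadratic, and the step rule causes the obstruction.

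Other adaptive rules have positive guarantees with momentum (Barré et al., 2020; Wang et al., 2023). Adapting the momentum together with a Polyak step gives full acceleration on quadratics (Goujaud et al., 2022).

Several of our tools are classical. Period-two zigzags go back to Akaike (1959); see Itin (2026) for such orbits with momentum. Self-sustained oscillations are familiar in relay control (Tsypkin, 1984). Our upper bound uses a modified energy for the Verlet scheme (Hairer et al., 2006), an idea also applied to heavy ball in arXiv:2612.10227. We combine it with a discrete estimate in the style of Morawetz (1968).

### 1.2 Our Contributions

#### 1.2.1 The Update Rule

For features $\phi_i$ and weights $d_i$, let $A=\sum_i d_i\phi_i\phi_i^\top/\|\phi_i\|^2$, assumed positive definite. The noiseless total projection at $w_k$ is $g_k=A(w_k-w^*)$, where $w^*$ is the scale-invariant solution. The update of Madhavan and Makwana, with a constant multiplier, reads

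$$w_{k+1}=w_k-\eta\frac{\|g_k\|}{\|Ag_k\|}\,g_k+\beta(w_k-w_{k-1}).\tag{1}$$

The middle term is zero when $g_k=0$.

We keep $\eta$ constant because a vanishing multiplier, such as their $k^{-p}$, gives no geometric worst-case rate. With one feature and $0<\beta<1$, the limiting characteristic roots are then $1$ and $\beta$. By Perron's theorem on difference equations, some solution has $g_{k+1}/g_k\to1$.

#### 1.2.2 Rates for the Adaptive Step Size

| Multiplier | Iterations per digit, with the best momentum | Result |
|---|---|---|
| Fixed, for example $\eta=1$ | $\Omega(\kappa)$ | Theorem 2 |
| Tuned, with $\eta\le\bar\eta<4$ | $\Theta(\kappa^{2/3})$ | Theorems 1 and 3 |
| Unrestricted | $\Theta(\sqrt\kappa)$ | Theorem 4 |

#### 1.2.3 The RL Context

Equation (1) is policy evaluation with exact values and the full batch of states. It is unchanged when $A$ is rescaled. Every positive diagonal $A$ therefore arises from tabular features, with state weights proportional to its entries. All our hard instances are of this kind and have at most two states.

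## 2 NOTATION AND PRELIMINARIES

Throughout, $\eta>0$, $0\le\beta<1$ and $\delta=1-\beta$. Multiplying (1) by $A$ gives

$$g_{k+1}=(1+\beta)g_k-\beta g_{k-1}-\alpha_kAg_k,\qquad \alpha_k=\eta\|g_k\|/\|Ag_k\|.\tag{2}$$

The worst-case asymptotic rate is

$$\rho=\rho(\eta,\beta,\kappa)=\sup\ \limsup_{k\to\infty}\|w_k-w^*\|^{1/k}.$$

The supremum is over all dimensions, all $A$ with condition number at most $\kappa$, and all initial pairs $(w_{-1},w_0)$. Replacing $w_k-w^*$ by $g_k$ does not change it.

We write $\|x\|_A^2=x^\top Ax$ and $\Delta X_k=X_{k+1}-X_k$. The positive constants $c,C$ may change from line to line.

We use the Poincaré–Miranda theorem (Miranda, 1940). A continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component is positive on one face perpendicular to the $i$th axis and negative on the other.

## 3 MAIN RESULT AND ITS ANALYSIS

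**Theorem 1.** Fix $\bar\eta\in[1,4)$. There are $c,C>0$ such that, for all $\kappa\ge1$,

$$1-C\kappa^{-2/3}\ \le\ \inf_{0<\eta\le\bar\eta,\ 0\le\beta<1}\rho(\eta,\beta,\kappa)\ \le\ 1-c\kappa^{-2/3}.$$

### 3.1 Analysis of the Lower Bound

On the way to Theorem 1 we obtain a simpler statement, in which only the momentum is tuned.

**Theorem 2.** Fix $\eta\in(0,4)$. There is $C_\eta$ such that $\rho\ge1-C_\eta/\kappa$ for all $\beta$ and $\kappa$. Moreover, $\rho>1$ whenever $\kappa\ge C_\eta$ and $\delta\le1/C_\eta$.

Both lower bounds follow from three families of exact orbits. The first has constant step size.

**Proposition 3.1.** We always have $1-\rho\le\min\{\delta,\ 4\eta/\delta,\ 16/(\delta\kappa)\}$.

*Proof.* Let $\varrho(a)$ be the spectral radius of the recursion $y_{k+1}=(1+\beta-a)y_k-\beta y_{k-1}$. It is nondecreasing in $|1+\beta-a|$, and $\varrho(a)\ge\sqrt\beta\ge1-\delta$.

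The number $1-\gamma$ is a characteristic root when $\gamma^2-(\delta+a)\gamma+a=0$. For $0<a\le\delta^2/4$, this has a solution in $(0,2a/\delta]$. For larger $a$ we have $\delta\le4a/\delta$. Hence $1-\varrho(a)\le\min\{\delta,4a/\delta\}$. One feature gives $\rho\ge\varrho(\eta)$, which proves the first two bounds.

Put $\alpha=2(1+\beta)/(1+1/\kappa)\le4$. For the third bound it suffices to show

$$\rho\ge\varrho(\alpha/\kappa)=\varrho(\alpha).\tag{3}$$

If $\eta\notin(\alpha/\kappa,\alpha)$, this follows from monotonicity. Otherwise take $A=\operatorname{diag}(1/\kappa,1)$ and choose $x$ with $\eta\sqrt{(1+x^2)/(\kappa^{-2}+x^2)}=\alpha$. For any scalar solution $y_k$ with $a=\alpha/\kappa$, the sequence $g_k=y_k(1,(-1)^kx)$ solves (2). ∎

The second family makes the illustrative example rigorous.

**Proposition 3.2 (slow orbits).** There are absolute constants $c_0,C_0>0$ with the following property. Put

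$$\mu=\max(\delta,\eta),\qquad \Gamma=C_0\frac{\mu\log(1/\mu)}{\delta\kappa}.$$

If $\mu\le c_0$, $\eta\kappa\ge C_0\sqrt\mu$ and $\Gamma\le\delta/2$, then $1-\rho\le\Gamma$.

*Proof.* See Appendix A. ∎

In the third family, both coordinates gain amplitude each time they cross zero together.

**Proposition 3.3 (divergent orbits).** For each $\bar\eta<4$ there is $C_1$ such that $\rho>1$ whenever

$$\eta\le\bar\eta,\qquad \eta\kappa\ge C_1,\qquad C_1\delta\log(8/\eta)\le\eta^{3/2}.$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* Proposition 3.3 gives the second claim. Outside its range, either $\kappa$ is bounded, or $\delta$ is bounded below and $1-\rho\le16/(\delta\kappa)$ applies. ∎

*Proof of the lower bound in Theorem 1.* Suppose that $1-\rho\ge K\kappa^{-2/3}$, with $K\ge4$ large in terms of $\bar\eta$. Then $\kappa\ge K^{3/2}$ is also large. Proposition 3.1 gives

$$K\kappa^{-2/3}\le\delta\le16\kappa^{-1/3}/K,\qquad \eta\ge\tfrac14K\delta\kappa^{-2/3}\ge\kappa^{-4/3}.$$

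Since $\rho<1$, a hypothesis of Proposition 3.3 fails. So either $\eta<C_1/\kappa\le C_1\delta$, or $\eta^{3/2}<C_1\delta\log(8/\eta)$. In both cases,

$$\mu\le C(\delta\log\kappa)^{2/3}\le c_0.$$

Furthermore,

$$\frac{\eta\kappa}{\sqrt\mu}=\min\Big\{\frac{\eta\kappa}{\sqrt\delta},\ \kappa\sqrt\eta\Big\}\ge\min\Big\{\frac{K^{3/2}}4,\ \kappa^{1/3}\Big\}\ge C_0,$$

$$\Gamma\le C\delta^{-1/3}\kappa^{-1}\log^2\kappa\le C\kappa^{-7/9}\log^2\kappa<\kappa^{-2/3}\le\delta/2.$$

Proposition 3.2 now gives $1-\rho<\kappa^{-2/3}$, a contradiction. ∎

### 3.2 Acceleration using Momentum

The next result completes the proof of Theorem 1.

**Theorem 3.** There are absolute constants $c_*\in(0,1)$ and $c,C>0$ such that the tuning

$$\beta=1-\kappa^{-2/3},\qquad \eta=c_*\kappa^{-4/3}$$

has $\rho\le1-c\kappa^{-2/3}$. If $w_{-1}=w_0$, then for every $k$,

$$\|w_k-w^*\|\le C\kappa^{3/2}\exp(-c\,k\,\kappa^{-2/3})\,\|w_0-w^*\|.$$

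The proof is in Appendix C. It constructs an energy that can increase only when $Ag_k$ turns quickly, and then bounds the total amount of turning.

## 4 DISCUSSION ON STEP SIZE

For $\eta\ge2(1+\beta)$, the method fails to converge even with one feature. Theorem 1 therefore leaves out only multipliers tending to $4$ from below. This exception is real.

**Theorem 4.** Let $\kappa>1$, $\sqrt\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\eta=(1+\sqrt\beta)^2$. Then $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

The proof is in Appendix D. No tuning does better, because (3) bounds $\rho$ below by the rate of a fixed-step heavy-ball method. Every such rate is at least $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ (Polyak, 1964; Goujaud et al., 2023, Corollary 2.3).

With this multiplier, the step size is never below Polyak's optimal step. Any excess amplifies the top eigendirection, which in turn reduces the excess. Full acceleration thus requires stepping about four times the estimated radius of curvature.

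## 5 CONCLUSIONS AND DISCUSSION

With multipliers at most one, the curvature step with momentum can reduce the worst-case dependence on conditioning from $\kappa$ to $\kappa^{2/3}$, and no further. Even this gain needs a multiplier tuned to $\kappa$.

Our results concern constant parameters and exact gradients. The lower bounds choose both initial points, as in the cycling definition of Goujaud et al. (2023). We have not proved them under the restriction $w_{-1}=w_0$. The upper bounds on $\rho$ hold for every initial pair.

## REFERENCES

Akaike, H. (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11.

Barré, M., Taylor, A., and d'Aspremont, A. (2020). Complexity guarantees for Polyak steps with momentum. *COLT*.

Dai, Y.-H. and Yang, X. Q. (2006). A new gradient method with an optimal stepsize property. *Comput. Optim. Appl.* 33, 73–88.

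Fotopoulos, K., Helcig, M., Deck, K., and Alsbach, J. (2026). Non-acceleration of the heavy-ball method in 1D. arXiv:2610.25104.

Goujaud, B., Taylor, A., and Dieuleveut, A. (2022). Quadratic minimization: from conjugate gradient to an adaptive heavy-ball method with Polyak step-sizes. arXiv:2210.06367.

Goujaud, B., Taylor, A., and Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

Hairer, E., Lubich, C., and Wanner, G. (2006). *Geometric Numerical Integration*. Springer.

*Heavy-ball acceleration beyond quadratics via Verlet energies* (2026). arXiv:2612.10227.

Huang, Y., Dai, Y.-H., Liu, X.-W., and Zhang, H. (2020). Gradient methods exploiting spectral properties. arXiv:1905.03870.

Itin, A. (2026). Physics-inspired optimizers beyond the edge of stability: period-two orbits and delayed instability. arXiv:2610.27321.

Lessard, L., Recht, B., and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26.

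Madhavan, R. and Makwana, H. (2021). Scale invariant Monte Carlo under linear function approximation with curvature based step-size. arXiv:2104.07361.

Miranda, C. (1940). Un'osservazione su un teorema di Brouwer. *Boll. Un. Mat. Ital.* 3.

Morawetz, C. S. (1968). Time decay for the nonlinear Klein–Gordon equation. *Proc. Roy. Soc. A* 306.

Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4.

Tsypkin, Ya. Z. (1984). *Relay Control Systems*. Cambridge University Press.

Wang, X., Johansson, M., and Zhang, T. (2023). Generalized Polyak step size for first order optimization with momentum. arXiv:2305.12939.

# Appendices

Auxiliary notation is local to each appendix.

## A CONSTRUCTION OF THE SLOW ORBITS

### A.1 Problem Setup

Take $A=\operatorname{diag}(1/\kappa,1)$ and $N=\lfloor c_1\mu^{-1/2}\rfloor$. We first choose $c_1$ small, then set $c_0=c_1^2/4$ so that $N\ge2$, and finally choose $C_0$ large. In particular, $1/\kappa\le\Gamma\le\delta/2$.

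We seek a solution $g_k=y_k(1,\eta X_k)$ with

$$y_k=(1-\gamma_k)y_{k-1},\qquad X_{k+N}=-X_k,\qquad \gamma_{k+N}=\gamma_k.$$

Put

$$\alpha_k=\eta\sqrt{\frac{1+\eta^2X_k^2}{\kappa^{-2}+\eta^2X_k^2}},\qquad b_k=\frac{\beta}{(1-\gamma_k)(1-\gamma_{k+1})}.$$

The first coordinate of (2), and the second minus $\eta X_k$ times the first, become

$$\gamma_{k+1}=\frac{\alpha_k}{\kappa}+\frac{\beta\gamma_k}{1-\gamma_k},\tag{4}$$

$$2X_k-X_{k+1}-X_{k-1}=(1-b_k)(X_k-X_{k-1})+\frac{1-1/\kappa}{1-\gamma_{k+1}}\,\alpha_kX_k.\tag{5}$$

It suffices to solve these for $1\le k\le N$, with $0\le\gamma_k\le\Gamma$.

### A.2 The linear problem

For $F\in\mathbb R^N$, consider $2X_k-X_{k+1}-X_{k-1}=F_k$ on $1\le k\le N$, with $X_{k+N}=-X_k$. Summing over $N$ consecutive indices gives

$$|X_k-X_{k-1}|\le\tfrac12\|F\|_1,\qquad |X_k|\le\tfrac N4\|F\|_1.\tag{6}$$

Hence there is a unique solution, which we denote by $GF$.

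Call $F$ symmetric if $F_k=F_{N+1-k}$. If $F$ is symmetric and nonnegative, then $X=GF$ is symmetric and concave on $0,\dots,N+1$. Thus $-X_1=X_0\le X_1\le X_k$, and so $X_k\ge0$, for $1\le k\le N$.

On this range, $P=G\mathbf 1$ is given by $P_k=\frac12(k-1)(N-k)+\frac N4$. It satisfies

$$\frac N4\le P_k\le\frac{N^2}4,\qquad \sum_{k=1}^NP_k^{-1}\le\frac{C\log N}N,\qquad \sum_{k=1}^NP_k^{-2}\le\frac C{N^2}.$$

### A.3 The fixed point

Let $\mathcal K$ be the compact convex set of triples $(h,e,\gamma)$ such that $h\in[1,2]^N$ is symmetric, $\|e\|_1\le\frac12$, and $\gamma\in[0,\delta/2]^N$. Extend $\gamma$ periodically and put $X=G(h+e)$.

On $1,\dots,N$ we have $P\le Gh\le2P$ and $|Ge|\le N/8$. Consequently,

$$P_k/2\le X_k\le N^2,\qquad \eta X_k\le1,\qquad \alpha_kX_k\le2,\qquad |X_k-X_{k-1}|\le2N.$$

Define a continuous map $(h,e,\gamma)\mapsto(h',e',\gamma')$ as follows.

1. Set $h'_k=\sqrt{1+\eta^2(Gh)_k^2}$.
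2. Let $e'_k$ be the right side of (5) minus $h'_k$.
3. Let $\gamma'$ be the $N$-periodic solution of $\gamma'_{k+1}=\alpha_k/\kappa+\beta\gamma'_k/(1-\gamma_k)$.

The vector $h'$ is symmetric and lies in $[1,2]^N$. For $e'$, we use

$$|1-b_k|\le\delta,\qquad \Big|\frac{1-1/\kappa}{1-\gamma_{k+1}}-1\Big|\le\delta,\qquad |\alpha_kX_k-h'_k|\le\frac{\eta N}8+\frac1{(\eta\kappa X_k)^2}.$$

Summing gives

$$\|e'\|_1\le C\mu N^2+C(\eta\kappa N)^{-2}\le Cc_1^2+C(c_1C_0)^{-2}\le\tfrac12.$$

Finally, $\beta/(1-\gamma_k)\le1-\delta/2$ and $\delta N\le1$. So $\gamma'$ exists uniquely, and

$$0\le\gamma'_k\le\frac{\kappa^{-1}\sum_{j=1}^N\alpha_j}{1-(1-\delta/2)^N}\le\frac{C\log N}{\kappa\delta N^2}\le\Gamma\le\frac\delta2.$$

The map therefore sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point, which solves (4) and (5) with $\gamma_k\le\Gamma$. Taking $y_0=1$, we obtain $\|g_k\|\ge(1-\Gamma)^k$. This proves Proposition 3.2. ∎

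## B CONSTRUCTION OF THE DIVERGENT ORBITS

Suppose Proposition 3.3 is false. Then there is a sequence of parameters with $\rho\le1$ along which

$$\eta\to\eta_\infty\in[0,4),\qquad \eta\kappa\to\infty,\qquad \varepsilon:=\delta\eta^{-3/2}\log(8/\eta)\to0.$$

We construct a divergent orbit far along this sequence. Implied constants may depend on the sequence, and we pass to subsequences freely.

### B.1 Putting the update equation in symmetric form

Let $b=(1+\beta)/\sqrt\beta=2+o(\eta)$ and $\hat\eta=\eta/\sqrt\beta$. For an angle $\omega$, take

$$A=\operatorname{diag}(\lambda_1,\lambda_2),\qquad \lambda_1=b-2\cos\omega,\qquad \lambda_2=b+2\cos\omega.$$

We will have $\lambda_1<\hat\eta<\lambda_2$. Define

$$p=\frac{\hat\eta^2-\lambda_1^2}{\lambda_2^2-\lambda_1^2},\qquad q=\frac{p\lambda_2^2}{\hat\eta^2},\qquad a(t)=\sqrt{\frac{1-p+pt^2}{1-q+qt^2}}-1.$$

Then $0<p<q<1$, $a(1)=0$, $a'(1)=p-q$, and $a(t)>0$ for $|t|<1$.

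Write $g_k=\beta^{k/2}\big(\sqrt{1-p}\,y_k,\ (-1)^k\sqrt p\,z_k\big)$ and $a_k=a(z_k/y_k)$. Then $\alpha_k/\sqrt\beta=1+a_k$, and (2) becomes

$$y_{k+1}+y_{k-1}=(2\cos\omega-\lambda_1a_k)y_k,\qquad z_{k+1}+z_{k-1}=(2\cos\omega+\lambda_2a_k)z_k.$$

In the variables $Y=(\lambda_2y+\lambda_1z)/(2b)$ and $\xi=z-y$, this reads

$$Y_{k+1}+Y_{k-1}=2\cos\omega\,Y_k+\ell a_k\xi_k,\qquad \xi_{k+1}+\xi_{k-1}=T(z_k/y_k)\,\xi_k,\tag{7}$$

where

$$\ell=\frac{\lambda_1\lambda_2}{2b},\qquad T(t)=2\cos\omega+a(t)\frac{\lambda_1+\lambda_2t}{t-1}.$$

The function $T$ is smooth at $t=1$. Define $\nu$ by $2\cos\nu=T(1)=2\cos\omega-2b(q-p)$. For an integer $N$, put

$$T^*=\frac{2\sin((N/2-1)\nu)}{\sin(N\nu/2)}=2\cos\nu-2\sin\nu\cot(N\nu/2).$$

### B.2 Choice of the period

**Proposition B.1.** We can choose $N\ge3$ and $\omega=\pi/N$ so that $N\asymp\eta^{-1/2}$, $\lambda_1\asymp\eta$ and $\lambda_1<\hat\eta<\lambda_2$. The quantities $p,q,\lambda_1,\lambda_2,\nu$ and $N\nu\bmod2\pi$ converge, and in the limit

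$$0\le p<q<1,\qquad 0<\nu<\pi,\qquad \sin N\nu<0,\qquad T(1)<T^*<T(-\tfrac12).\tag{8}$$

The limits are unchanged if $\omega$ is replaced by $\pi/(N+\theta)$ with $\theta\to0$.

*Proof.* Suppose first that $\eta_\infty>0$. Set $b=2$ and $\hat\eta=\eta_\infty$, and let $N$ grow. Then $p\to\eta_\infty^2/16$ and $q\to1$. Also $\nu=\nu_*+O(N^{-2})$, where $2\cos\nu_*=\eta_\infty^2/4-2$ and $0<\nu_*<\pi$.

The sequence $N\nu_*\bmod2\pi$ enters the arc $(\pi,\pi+\nu_*]$, and each of its values is a limit point of it. So along a subsequence, $N\nu\bmod2\pi$ tends to a point of this arc. There $T^*$ tends to a number in $(2\cos\nu_*,2]$, whereas $T(-\frac12)\to2+\frac43a(\frac12)>2$. Hence (8) holds for one large $N$. Fix this $N$ and use continuity in the other parameters.

Now suppose $\eta_\infty=0$. Take $N\sim2^{1/4}\pi\eta^{-1/2}$, so that $r=\lambda_1/\hat\eta\to1/\sqrt2$. Then $p\to0$ and $q\to\frac12$. Near $(1/\sqrt2,0,2)$, the angle $\nu$ is a smooth function of $(r,\hat\eta,b)$, and it equals $2\arccos r$ when $(\hat\eta,b)=(0,2)$. In particular, $\nu\to\pi/2$.

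Increasing $N$ by one changes $r$ by $-(\sqrt2+o(1))/N$. It therefore changes $N\nu$ by $\pi/2+4+o(1)$. Since $\pi/2+4$ is an irrational multiple of $\pi$, a bounded change in $N$ puts $N\nu$ within $\pi/8$ of $5\pi/4$ modulo $2\pi$. In the limit, $T(1)=0<T^*<2<T(-\frac12)$. The same derivative calculation shows that $\theta$ changes $N\nu$ by $O(\theta)$. ∎

### B.3 Closing the orbit

Let $s=\sqrt\varepsilon/\log(8/\eta)$, so that $s\log N\to0$. By (8), we can fix $t_1\in(0,1)$ with $T(t_1)<T^*$ in the limit. For a small constant $u_0>0$, consider the box

$$|\theta|\le\sqrt s,\qquad |u|\le u_0,\qquad -\tfrac12\le t\le t_1.$$

Take $\omega=\pi/(N+\theta)$ and start (7) from

$$\xi_0=s,\qquad z_0/y_0=t,\qquad \xi_1=s(T^*/2+u),\qquad Y_1=1+Y_0\cos\omega.$$

Here $y_0=s/(t-1)$, so $Y_0=O(s)$. We claim that, uniformly on the box and for $0\le k\le N$,

$$Y_k=\frac{\sin k\omega}{\sin\omega}+O(s),\qquad \frac{\xi_k}s=\frac{\sin((N/2-k)\nu)}{\sin(N\nu/2)}+u\frac{\sin k\nu}{\sin\nu}+o(1).\tag{9}$$

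Let $B$ exceed by one a uniform bound on the main term for $\xi_k/s$, and write $j'=\min(j,N-j)$. Assume inductively that $|\xi_j|\le Bs$ and $y_j\ge j'/4$ for $1\le j<k$. Then $z_j/y_j-1=O(s/j')$. Both $a_j$ and $T(z_j/y_j)-2\cos\nu$ are therefore $O(s/j')$, and their absolute values sum to $O(s\log N)=o(1)$.

Apply variation of constants to (7). The two kernels are $\sin((k-j)\omega)/\sin\omega=O(N)$ and $\sin((k-j)\nu)/\sin\nu=O(1)$. Since $\ell N=O(1)$, we get (9) at index $k$. For $1\le k<N$ we have $\sin k\omega/\sin\omega\ge k'/2$ and $y_k=Y_k+O(s)$, which continues the induction.

Equation (7) at $k=0$ gives $Y_{-1}=-1+O(s)$ and $\xi_{-1}=s(T(t)-T^*/2-u)$. Define $\sigma=-Y_{N-1}/Y_{-1}=1+o(1)$. By (9),

$$\begin{aligned}
Y_N+\sigma Y_0&=\sin(\theta\omega)/\sin\omega+O(s),\\
(\xi_N+\sigma\xi_0)/s&=u\sin N\nu/\sin\nu+o(1),\\
(\xi_{N-1}+\sigma\xi_{-1})/s&=T(t)-T^*+O(u_0)+o(1).
\end{aligned}$$

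For small $u_0$, these continuous functions have opposite signs on the $\theta$-faces, the $u$-faces and the $t$-faces, respectively. Poincaré–Miranda gives a common zero. At that zero, $(Y,\xi)_{k+N}=-\sigma(Y,\xi)_k$ for $k=-1,0$. By homogeneity, the same holds for all later $k$.

### B.4 The orbit grows

Let $I_k=Y_{k+1}^2-2\cos\omega\,Y_{k+1}Y_k+Y_k^2$. Equation (7) gives

$$I_k-I_{k-1}=\ell a_k\xi_k(Y_{k+1}-Y_{k-1}).$$

Sum over $0\le k<N$. The left side is $(\sigma^2-1)I_{-1}$, and $I_{-1}=1+o(1)$. On the right, the term $k=0$ is $(2+o(1))\ell s\,a(t)$. The other terms total $O(\ell s^2\log N)=o(\ell s)$.

Since $a$ is bounded away from zero on $[-\frac12,t_1]$ and $\ell\asymp\eta$, we obtain

$$\frac{\log\sigma}N\ge c\,\eta^{3/2}s=\frac{c\,\delta}{\sqrt\varepsilon}.$$

The orbit has rate $\sqrt\beta\,\sigma^{1/N}$, which eventually exceeds $1$. Its condition number is $O(1/\eta)$, which is eventually at most $\kappa$. This contradicts $\rho\le1$ and proves Proposition 3.3. ∎

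## C SHOWING ACCELERATION WITH MOMENTUM

Scale the spectrum of $A$ into $[1/\kappa,1]$. Here $\delta=\kappa^{-2/3}$ and $\eta=c_*\delta^2$, with $c_*\le\frac14$ to be chosen. The constants in $C$ and $O(\cdot)$ are absolute and do not depend on $c_*$. Put

$$v_k=g_k-g_{k-1},\qquad q_k=Av_k,\qquad f_k=\eta\|g_k\|,\qquad r_k=\|Ag_k\|,\qquad u_k=Ag_k/r_k.$$

Equation (2) becomes $v_{k+1}=\beta v_k-f_ku_k$.

### C.1 The velocity becomes small

If $\|v_k\|>2f_k/\delta$, then $\|v_{k+1}\|\le(1-\delta/2)\|v_k\|$. If this happens for every $k$, then $g_k$ also decays at rate $1-\delta/2$, and we are done.

If instead $\|v_k\|\le2f_k/\delta$, then $\|v_{k+1}\|\le(1-\delta/2)\,2f_k/\delta$ and $|\Delta f_k|\le2c_*\delta f_k\le\delta f_k/2$. So the inequality persists. After shifting time, we may assume that for all $k\ge0$,

$$\|v_k\|\le2f_k/\delta,\qquad |\Delta f_k|\le2c_*\delta f_k.\tag{10}$$

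No shift is needed when $w_{-1}=w_0$. Unless the orbit is zero, (10) implies $g_k\ne0$ for all $k\ge-1$.

Fix $k$. Write $f=f_k$, $r=r_k$, $E=\|v_k\|_A^2+fr$ and $Q=\max(\|q_k\|,\|q_{k+1}\|)$. Since $\eta\kappa=c_*\sqrt\delta$ and $\|q_k\|\le\|v_k\|_A\le\|v_k\|$, we have

$$f\le c_*\sqrt\delta\,r,\qquad Q^2\le4E,\qquad fQ\le2\sqrt{c_*}\,E,\qquad \|\Delta q_k\|\le3f.\tag{11}$$

### C.2 The total turning is bounded

Define

$$s_k=r_k-r_{k-1},\qquad e_k=u_k-u_{k-1},\qquad \zeta_k=\tfrac12\|e_k\|^2,$$

$$M_k=\langle e_k,q_k\rangle=(r_k+r_{k-1})\zeta_k,\qquad B_k=\langle u_k,Au_{k-1}\rangle.$$

**Proposition C.1.** $\sum_{j=0}^{k-1}M_j/f_j\le4k+4/\delta$.

*Proof.* Let $P_j=\langle u_{j-1},q_j\rangle$. Then $|P_j|\le2f_j/\delta$ and

$$\Delta P_j=M_j+\langle u_j,\Delta q_j\rangle\ge M_j-3f_j.$$

By (10), $\Delta(P_j/f_j)\ge M_j/f_j-3-4c_*$. Now sum over $j$. ∎

### C.3 The discretization error nearly telescopes

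**Proposition C.2.** We have

$$\langle u_k,q_{k+1}+q_k\rangle=\Delta\big(r_k+r_{k-1}-\tfrac13M_k\big)+\tfrac f6\Delta B_k+\tfrac16R+O(\delta Q),$$

where $f|R|\le Cc_*^2\delta E\,(1+M_k/f_k+M_{k+1}/f_{k+1})$.

*Proof.* Put

$$S=s_{k+1}\zeta_{k+1}+s_k\zeta_k,\qquad D=\tfrac12\|e_{k+1}+e_k\|^2,\qquad R=(s_{k+1}+s_k)D-4S.$$

Expanding $q_j=r_ju_j-r_{j-1}u_{j-1}$ gives two exact identities:

$$\begin{aligned}
\langle u_k,q_{k+1}+q_k\rangle&=r_{k+1}(1-\zeta_{k+1})-r_{k-1}(1-\zeta_k)=\Delta(r_k+r_{k-1})-\tfrac12\Delta M_k-\tfrac12S,\\
\langle e_{k+1}+e_k,\Delta q_k\rangle&=(r_{k+1}-r_{k-1})D+2r(\zeta_{k+1}-\zeta_k)=\Delta M_k+3S+R.
\end{aligned}$$

Since $\Delta q_k=-fAu_k-\delta q_k$, the left side of the second identity is $-f\Delta B_k+O(\delta Q)$. Eliminating $S$ proves the formula.

To bound $R$, let $\vartheta=\|e_k\|+\|e_{k+1}\|$. For $j=k,k+1$, we have $|s_j|\le Q$ and $|D-4\zeta_j|\le\frac32\vartheta\|\Delta e_k\|$. Hence $|R|\le3Q\vartheta\|\Delta e_k\|$.

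Next, $q_{k+1}=re_{k+1}+s_{k+1}u_{k+1}$ and $q_k=re_k+s_ku_{k-1}$. These give $r\|e_j\|\le2Q$ for $j=k,k+1$, and

$$r\Delta e_k=\Delta q_k-s_{k+1}e_{k+1}-s_ke_k-(s_{k+1}-s_k)u_k.$$

The component of this vector orthogonal to $u_k$ has norm at most $3f+Q\vartheta$. Its component along $u_k$ has size $r(\zeta_k+\zeta_{k+1})\le Q\vartheta$. Therefore

$$|R|\le\frac{3Q\vartheta(3f+2Q\vartheta)}r\le C\,\frac{f^2+Q^2\vartheta^2}r.$$

The stated bound follows from $\vartheta^2\le4(M_k+M_{k+1})/r$ and (11). ∎

### C.4 Proof of Theorem 3

Let $h_k=\delta g_k+\beta v_k$, so that $\Delta h_k=-fu_k$. Define

$$W_k=\tfrac12\|h_k\|_A^2+\tfrac12\|v_k\|_A^2+f_k\big(r_k+r_{k-1}-\tfrac13M_k\big)+\tfrac16f_k^2B_k.$$

We have $0\le M_k\le2(r_k+r_{k-1})$, $|B_k|\le1$, $r_{k\pm1}\le r+Q$ and $\delta^2\|g_k\|_A^2\le fr/c_*$. With (11), these give

$$E/6\le W_k\le CE/c_*.\tag{12}$$

Let $Z=-f\langle u_k,q_{k+1}+\beta q_k\rangle$. Direct expansion gives

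$$\Delta\|v_k\|_A^2=Z-(1-\beta^2)\|v_k\|_A^2,\qquad \Delta\|h_k\|_A^2=Z-2\delta fr.$$

The first two terms of $W_k$ thus change by at most $Z-\delta E/2$. Also $Z=-f\langle u_k,q_{k+1}+q_k\rangle+O(\delta fQ)$.

Substitute Proposition C.2. Its telescoping terms cancel the change in the last two terms of $W_k$, apart from the variation of $f_k$. By (10), that variation costs $O(c_*\delta E)$. Hence

$$\Delta W_k\le-\tfrac12\delta E+C\sqrt{c_*}\,\delta E+Cc_*^2\delta E\Big(\frac{M_k}{f_k}+\frac{M_{k+1}}{f_{k+1}}\Big).$$

For small $c_*$, (12) yields

$$W_{k+1}\le W_k\exp\Big(-\frac{c_*\delta}C+Cc_*^2\delta\Big(\frac{M_k}{f_k}+\frac{M_{k+1}}{f_{k+1}}\Big)\Big).$$

Multiply these inequalities and apply Proposition C.1:

$$W_k\le CW_0\exp\big(-(c_*/C-Cc_*^2)\,\delta k\big).$$

Fix $c_*$ so small that $c_*/C-Cc_*^2>0$. Since $W_k\ge\eta\|g_k\|^2/(6\kappa)$, the bound on $\rho$ follows.

If $v_0=0$, then $W_0\le C\delta^2\|g_0\|^2$. With $c_*$ now fixed, we get $\|g_k\|\le C\sqrt\kappa\,e^{-c\delta k}\|g_0\|$. Passing from $g_k$ to $w_k-w^*$ costs a factor of at most $\kappa$. ∎

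## D CONVERGENCE OF THE OVER-RELAXED STEP

One feature gives $\rho\ge\sqrt\beta$. For the reverse inequality, let $b=(1+\beta)/\sqrt\beta$ and $x_k=(-1)^k\beta^{-k/2}g_k$. The tuning of Theorem 4 gives $(b+2)/(b-2)=\kappa$ and

$$x_{k+1}+x_{k-1}=(b+2)\frac{\|x_k\|}{\|Ax_k\|}Ax_k-bx_k.$$

We must show that no solution has a positive upper growth exponent. Suppose one does.

### D.1 Reduction to a recurrent orbit

The recursion induces a continuous map on the unit sphere of pairs $(x_{k-1},x_k)$. The one-step logarithmic growth is a continuous function on this sphere. A suitable limit of the orbit's empirical measures is invariant and has positive mean growth. By Birkhoff's ergodic theorem and Poincaré recurrence, some orbit grows exponentially and is recurrent on the sphere.

Write this orbit in an eigenbasis of $A$, and discard the coordinates that vanish identically. By recurrence, every remaining coordinate is unbounded. Rescale so that the largest remaining eigenvalue is $1$, and write $(b+2)\|x_k\|/\|Ax_k\|=b+2+e_k$, with $e_k=0$ if $x_k=0$. The sequence $e_k$ is nonnegative and bounded. A coordinate with eigenvalue $\lambda$ satisfies

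$$z_{k+1}+z_{k-1}=\big(t_\lambda+\lambda e_k\big)z_k,\qquad t_\lambda=(b+2)\lambda-b\in[-2,2].\tag{13}$$

### D.2 The excess step tends to zero

Let $u$ be a coordinate with $\lambda=1$. It is unbounded, so after a shift of time and a change of sign, $u_0>|u_{-1}|$.

Choose $\theta\in[0,1)$ at least as large as every eigenvalue below $1$. Let $U$ solve $U_{k+1}+U_{k-1}=(2+\theta e_k)U_k$, with the same initial pair as $u$. Both $u$ and $U$ are positive and increasing for $k\ge0$, and $U_{k+1}\le CU_k$.

For a coordinate $z$ with $\lambda\le\theta$, apply variation of constants to (13), using $|\sin j\varphi/\sin\varphi|\le j$. This gives

$$|z_k|\le C(1+k)+\theta\sum_{j=0}^{k-1}(k-j)e_j|z_j|.$$

The sequence $U$ satisfies the corresponding equality with initial term $u_0+k(u_0-u_{-1})$. By induction, $|z_k|\le CU_k$. The same argument with $\theta=1$ shows that every coordinate is $O(u_k)$.

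Next,

$$u_{k+1}U_k-u_kU_{k+1}=(1-\theta)\sum_{j=0}^ke_ju_jU_j,\qquad\text{so}\qquad \frac{u_{k+1}}{U_{k+1}}\ge(1+ce_k)\frac{u_k}{U_k}.$$

If $\sum e_k<\infty$, then $e_k\to0$. Otherwise $u_k/U_k\to\infty$, so $\|Ax_k\|/\|x_k\|\to1$, and again $e_k\to0$.

Since $u_{k+1}+u_{k-1}=(2+e_k)u_k$, the sequence $u_k$ grows subexponentially. So does $x_k$, a contradiction. This proves Theorem 4. ∎
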